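# Classifier Selection using the Risk Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a posterior over a hypothesis class, one would like to select a single member of the class whose error is comparable to that of the Gibbs classifier. Gilad-Bachrach and Burges (2013) select an approximate predicate median, using a sample from the posterior and a sample of unlabeled instances. They lose a factor of $1/D$, where $D$ is the depth of the median. This factor is unbounded in general, and their sample sizes grow with the VC dimension.

We show that the same two kinds of samples give a factor arbitrarily close to 2, for every class and every posterior. Our algorithm needs no learning oracle, and its sample sizes do not depend on the class. The factor is optimal, and both sample sizes are optimal up to constants. The guarantee is stable under perturbations of the posterior, and it extends to multi-class classification, regression with the absolute loss, and ranking. We also determine the optimal factor when one hypothesis must serve $k$ instance distributions.

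**Keywords:** classification, depth, median, PAC-Bayes, unlabeled data

## 1. Introduction

Bayesian and PAC-Bayesian learners produce a posterior $Q$ over a class $\mathcal F$, whereas an application often has room for just one member of $\mathcal F$. The benchmark for this selection is the Gibbs error $G_\nu(Q)=E_{g\sim Q}[R_\nu(g)]$, where $R_\nu$ is the error under the data distribution $\nu$. The majority vote has error at most $2G_\nu(Q)$, but it usually lies outside the class. We ask how much more must be paid to stay inside it.

Gilad-Bachrach and Burges (2013) approached this question through the predicate depth. Their Median Approximation (MA) algorithm receives $n$ hypotheses drawn from $Q$ and $u$ instances drawn from the marginal $\mu$ of $\nu$. By their Theorems 4 and 19, with probability $1-\beta$ its output satisfies
$$R_\nu(f)\le \frac{G_\nu(Q)}{D^*-2\varepsilon}+\delta, \tag{1}$$
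where $D^*$ is the largest predicate depth in the class.

This guarantee depends on the existence of a deep hypothesis. They proved that $D^*\ge 1/e$ for linear threshold functions under a log-concave posterior. In general, however, $D^*$ can be arbitrarily small. It exceeds $1/2$ only if the class already contains the majority vote, up to a null set.

Our main result, Theorem 12, replaces (1) by
$$R_\nu(f)\le \frac{G_\nu(Q)}{1/2-\varepsilon}+\delta \tag{2}$$
for every $\mathcal F$ and $Q$. Like (1), it holds simultaneously for all $\nu$ with marginal $\mu$. With $d$ denoting the VC dimension, the two results compare as follows.

| | MA algorithm | This work |
|---|---|---|
| Factor | $1/(D^*-2\varepsilon)$ | $1/(1/2-\varepsilon)$ |
| Instances $u$ | $O\big((d\ln\frac1\delta+\ln\frac1\beta)/\delta\big)$ | $O\big(\ln\frac1\beta\,/\delta\big)$ |
| Hypotheses $n$ | $O\big(\ln\frac u\beta\,/\varepsilon^2\big)$ | $O\big(\ln\frac1\beta\,/\varepsilon^2\big)$ |
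| Calls to a consistency oracle | $O(\log u)$ | none |

Theorem 14 gives matching lower bounds. To our knowledge, the best factor previously available for arbitrary classes is 3, which follows from the disagreement bound of Kääriäinen (2005); see Section 4. When $D^*>1/2$, one oracle call and samples of the order used by MA recover (1) as well (Theorem 15).

The analysis uses a new depth function, the risk depth. It is never smaller than the predicate depth, it yields the same form of generalization bound, and some hypothesis always has risk depth at least $1/2$. Our algorithm does not approximate the predicate median, and Theorem 6 shows why: even for linear threshold functions in $\mathbb R^d$, the median can have error $1/2$ while the Gibbs error is $O(1/d)$.

Section 2 develops the properties of the risk depth, and Section 3 turns to algorithms. Table 1 lists the notation.

| Symbol | Description |
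|---|---|
| $\mathcal X,\ \mathcal Y,\ \mathcal F$ | instances, labels, and a class of functions $\mathcal X\to\mathcal Y$ |
| $\mu,\ \nu$ | probability measures on $\mathcal X$ and on $\mathcal X\times\mathcal Y$ |
| $\mathcal N(\mu)$ | all $\nu$ with marginal $\mu$ |
| $S,\ T$ | samples $x_1,\dots,x_u$ and $f_1,\dots,f_n$ |
| $Q,\ Q_T$ | the posterior, and the empirical measure of $T$ |
| $R_\nu(f),\ G_\nu(Q)$ | the error of $f$, and the Gibbs error |
| $D^{\delta,\mu}_Q(f),\ \Delta^{\delta,\mu}_Q(f)$ | the $\delta$-insensitive predicate depth and risk depth |

Table 1: Notation

## 2. The Risk Depth: Definitions and Properties

Until Section 3.5, $\mathcal Y=\{\pm1\}$, $\ell(y,y')=1_{y\ne y'}$ and $R_\nu(f)=E_\nu[\ell(f(x),y)]$. Most proofs use only two properties of this $[0,1]$-valued loss:

- **(L1)** It satisfies the triangle inequality.
- **(L2)** $\ell(y,y')=1-\langle\phi(y),\phi(y')\rangle$, where $\phi$ is a measurable map into the unit sphere of a separable Hilbert space.

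For (L2), take $\phi(1)$ and $\phi(-1)$ orthonormal. We assume that $\mathcal X$ and $\mathcal Y$ are standard Borel spaces and that $(g,x)\mapsto g(x)$ is jointly measurable.

**Definition 1 (Gilad-Bachrach and Burges, 2013)** *Let $D_Q(f\,|\,x)=\Pr_{g\sim Q}[g(x)=f(x)]$. The predicate depth and its $\delta$-insensitive version are*
$$D_Q(f)=\inf_x D_Q(f\,|\,x),\qquad D_Q^{\delta,\mu}(f)=\sup_{\mu(X')\le\delta}\ \inf_{x\notin X'}D_Q(f\,|\,x).$$
*We write $D^*=\sup_{f\in\mathcal F}D^{0,\mu}_Q(f)$.*

The predicate depth tests $f$ on its worst instance. We test it on the worst way of labeling instances drawn from $\mu$.

**Definition 2** *The Gibbs error capped at $f$ is*
$$G_\nu(Q;f)=E_{g\sim Q}\big[\min\{R_\nu(g),R_\nu(f)\}\big].$$
*For $\delta\ge0$, the $\delta$-insensitive risk depth of $f$ is*
$$\Delta_Q^{\delta,\mu}(f)=\inf_{\nu\in\mathcal N(\mu):\,R_\nu(f)>\delta}\ \frac{G_\nu(Q;f)}{R_\nu(f)-\delta}.$$
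*The risk depth of $f$ is $\Delta^{0,\mu}_Q(f)$.*

Thus, for $t\ge0$, we have $\Delta^{\delta,\mu}_Q(f)\ge t$ exactly when $G_\nu(Q;f)\ge t(R_\nu(f)-\delta)$ for all $\nu\in\mathcal N(\mu)$. The cap prevents a few very poor hypotheses from making $f$ look good. This is what makes the depth stable.

**Theorem 3 *Risk Depth vs. Predicate Depth***

*For all $Q,\mu,f$ and $\delta\ge0$:*

1. *If $\Delta_Q^{\delta,\mu}(f)>0$, then $R_\nu(f)\le G_\nu(Q)/\Delta_Q^{\delta,\mu}(f)+\delta$ for every $\nu\in\mathcal N(\mu)$.*
2. *$\Delta_Q^{\delta,\mu}(f)\ge D_Q^{\delta,\mu}(f)$.*
3. *$\inf_\mu\Delta_Q^{0,\mu}(f)=D_Q(f)$.*

**Proof** Part 1 holds because $G_\nu(Q;f)\le G_\nu(Q)$.

For part 2, let $\mu(X')\le\delta$ and $t=\inf_{x\notin X'}D_Q(f\,|\,x)$. For each $g$,
$$\min\{R_\nu(g),R_\nu(f)\}\ge\Pr_\nu\big[f(x)\neq y,\ g(x)=f(x),\ x\notin X'\big].$$
Averaging over $g$ gives $G_\nu(Q;f)\ge t\Pr_\nu[f(x)\ne y,\ x\notin X']\ge t(R_\nu(f)-\delta)$.

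In part 3, the inequality $\ge$ follows from part 2. For the reverse inequality, let $\nu$ be the point mass at $(x,-f(x))$. The ratio in Definition 2 is then $D_Q(f\,|\,x)$. ■

Next we show that deep hypotheses always exist. Define the disagreement of $f$ with the posterior by
$$s_Q(f\,|\,x)=E_{g\sim Q}[\ell(f(x),g(x))],\qquad s_Q(f)=E_{x\sim\mu}[s_Q(f\,|\,x)].$$
For binary labels, $s_Q(f\,|\,x)=1-D_Q(f\,|\,x)$.

**Theorem 4 *Depth One Half***

*For every $\mathcal F$, $Q$ and $\mu$, the set $\{f\in\mathcal F:\Delta_Q^{0,\mu}(f)\ge1/2\}$ has positive $Q$-measure. It contains every minimizer of $s_Q$ over $\mathcal F$. Each of its members satisfies*
$$\forall\nu\in\mathcal N(\mu),\qquad R_\nu(f)\le2G_\nu(Q).$$

The following construction will be used twice. Given $f$ and $\nu$, let
$$A=\{g:R_\nu(g)<R_\nu(f)\},\qquad Q'=Q|_A+(1-Q(A))\,[f], \tag{3}$$
where $Q|_A$ is the unnormalized restriction and $[f]$ is the point mass at $f$. In words, every hypothesis that is no better than $f$ is moved to $f$. Consequently $G_\nu(Q')=G_\nu(Q;f)$.

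The next lemma says that a shallow hypothesis has more disagreement than the average over some majority of the posterior. Its quadratic term will give the optimal number of unlabeled instances in Section 3.

**Lemma 5** *Suppose that $\Delta_Q^{\delta,\mu}(f)<1/2$. Then there are $\nu\in\mathcal N(\mu)$, a set $A$ with $a=Q(A)>1/2$, and a function $\psi:\mathcal X\times\mathcal Y\to[-2,1]$ with $E_\nu[\psi]>\delta$, such that for all $x$ and $y$,*
$$a\Big(s_Q(f\,|\,x)-E_{h\sim Q}\big[s_Q(h\,|\,x)\ \big|\ h\in A\big]\Big)\ \ge\ \frac{\psi(x,y)}2+\frac{\psi(x,y)^2}4. \tag{4}$$

**Proof** Choose $\nu$ with $G_\nu(Q;f)<(r-\delta)/2$, where $r=R_\nu(f)>\delta$. Take $A$ and $Q'$ from (3). Since $(1-a)r\le G_\nu(Q;f)<r/2$, we have $a>1/2$. Put
$$\psi(x,y)=\ell(f(x),y)-2E_{g\sim Q'}[\ell(g(x),y)].$$
Then $E_\nu[\psi]=r-2G_\nu(Q')>\delta$.

Fix $x$ and $y$. By (L1), for all $g$ and $h$,
$$\ell(f(x),g(x))-\ell(h(x),g(x))\ \ge\ \ell(f(x),f(x))-\ell(h(x),f(x)).$$
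Applying this to every $g\notin A$ gives
$$s_Q(f\,|\,x)-s_Q(h\,|\,x)\ge s_{Q'}(f\,|\,x)-s_{Q'}(h\,|\,x).$$
Integrate over $h\sim Q'$. The mass moved to $f$ contributes zero, so the left side becomes the left side of (4). By (L2), the right side becomes $\langle m,m-\phi(f(x))\rangle$, where $m=E_{g\sim Q'}[\phi(g(x))]$.

Let $v=m-\frac12\big(\phi(f(x))+\phi(y)\big)$. Because $\phi(f(x))$ and $\phi(y)$ are unit vectors, expanding the inner products gives
$$\langle m,m-\phi(f(x))\rangle=\langle v,\phi(y)\rangle+\|v\|^2,\qquad \psi(x,y)=2\langle v,\phi(y)\rangle.$$
Now (4) follows from $\|v\|\ge|\langle v,\phi(y)\rangle|$. ■

**Proof of Theorem 4** Let
$$\bar s=\inf\big\{E_{h\sim Q}[s_Q(h)\mid h\in A]:Q(A)>1/2\big\}.$$
If $\Delta^{0,\mu}_Q(f)<1/2$, integrating (4) against $\nu$ shows that $s_Q(f)>\bar s$. Hence every $f$ with $s_Q(f)\le\bar s$ has risk depth at least $1/2$. This includes every minimizer.

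It remains to show that $Q\{s_Q\le\bar s\}>0$. Let $s_0\le\bar s$ be the essential infimum of $s_Q$. If $s_0<\bar s$, the claim is immediate. Suppose that $s_0=\bar s$, let $\gamma>0$, and put $p=Q\{s_Q<s_0+\gamma\}$. If $p<1/2$, every conditional mean in the definition of $\bar s$ is at least $s_0+\gamma(1/2-p)$, a contradiction. So $p\ge1/2$, and letting $\gamma\downarrow0$ gives $Q\{s_Q\le\bar s\}\ge1/2$.

The error bound is part 1 of Theorem 3. ■

We can combine this with a PAC-Bayesian bound. Fix a prior $P$ and $\kappa>0$. Catoni (2007) showed that with probability at least $1-\beta$ over $\mathcal S\sim\nu^m$, every $Q$ satisfies
$$G_\nu(Q)\le B_{\mathcal S}(Q):=\frac{1}{1-e^{-\kappa}}\Big(\kappa E_{g\sim Q}[R_{\mathcal S}(g)]+\frac1m\Big[KL(Q\|P)+\ln\frac1\beta\Big]\Big),$$
where $R_{\mathcal S}$ is the empirical error.

**Conclusion 1** *With probability at least $1-\beta$, for every $Q$, each hypothesis provided by Theorem 4 satisfies $R_\nu(f)\le2B_{\mathcal S}(Q)$.*

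The corresponding conclusion of Gilad-Bachrach and Burges has the factor $e$. It requires linear threshold functions and a log-concave posterior, although it does not use $\mu$.

### 2.1 The Predicate Median Can Generalize Poorly

The gap between (1) and (2) cannot be closed by a better analysis of the median. In the class of linear threshold functions, $\mathcal F=\mathbb R^d$ and an instance is a closed half-space. A hypothesis predicts $+1$ if it belongs to that half-space.

**Theorem 6** *For linear threshold functions in dimension $d\ge4$, there are $Q$ and $\nu$ with the following properties. Every hypothesis in the support of $Q$ has error $5/(4d)$. For $\delta<1/(4d)$, every maximizer of $D_Q^{\delta,\mu}$ has error $1/2$.*

**Proof** Let $Q$ be uniform on the $d$ vectors $(d-1)e_i+e_{i+1}$, with indices modulo $d$. Write $z_i$ for the coordinates of a hypothesis, and define $\nu$ on $2d+1$ instances as follows.

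| Instance | Half-space | $\mu$-mass | Label | $Q$-mass of the half-space |
|---|---|---|---|---|
| $a_i$ | $z_i\ge\frac12$ | $\frac1{2d}$ | $-1$ | $2/d$ |
| $b_i$ | $z_i\ge1+\frac1{4d}$ | $\frac1{4d}$ | $-1$ | $1/d$ |
| $c$ | $\sum_iz_i\ge d-\frac14$ | $\frac14$ | $+1$ | $1$ |

A hypothesis in the support errs on two of the $a_i$ and one of the $b_i$, so its error is $5/(4d)$.

For $\delta<1/(4d)$, the insensitive depth is the minimum over these $2d+1$ instances. The all-ones vector has depth $2/d$. Any hypothesis of depth greater than $1/d$ predicts $-1$ on every $b_i$ and $+1$ on $c$. Each of its coordinates therefore exceeds
$$d-\tfrac14-(d-1)\big(1+\tfrac1{4d}\big)>\tfrac12.$$
So it errs exactly on the $a_i$, whose total mass is $1/2$. ■

The MA algorithm maximizes the empirical depth. The same argument applies to its output once $S$ contains all these instances and every vote frequency in $T$ has error less than $1/(2d)$.

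### 2.2 Stability

A posterior is often available only through an approximate sampler. The risk depth tolerates this as well as the predicate depth does.

**Theorem 7** *If $Q$ and $\tilde Q$ are within total variation distance $\eta$, then $|\Delta_Q^{0,\mu}(f)-\Delta^{0,\mu}_{\tilde Q}(f)|\le\eta$. If moreover $\Delta^{\delta,\mu}_{\tilde Q}(f)\ge t>\eta$, then*
$$\forall\nu\in\mathcal N(\mu),\qquad R_\nu(f)\le\frac{G_\nu(Q)+t\delta}{t-\eta}.$$

**Proof** The capped error takes values in $[0,R_\nu(f)]$. Hence $|G_\nu(Q;f)-G_\nu(\tilde Q;f)|\le\eta R_\nu(f)$, and both claims follow. ■

Applying Theorem 4 to $\tilde Q$ therefore gives the factor $1/(1/2-\eta)$ relative to $Q$, for every $\eta<1/2$. This is optimal. Take a single instance on which $\tilde Q$ is evenly split. Whichever prediction is selected may be the wrong one, and may have $Q$-mass only $1/2-\eta$.

### 2.3 The Depth of a Random Hypothesis

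We now determine how much of the posterior can be shallow. For $0<b\le1$, let
$$\tau(b)=\min_{0\le p\le b}\Big\{1-p-\frac{p(1-2p)}b\Big\}=\begin{cases}b,& b\le1/3,\\[2pt] \dfrac12-\dfrac{(1-b)^2}{8b},& b\ge1/3.\end{cases} \tag{5}$$
The minimum is attained at $p=\min\{b,(1+b)/4\}$. The function $\tau$ is continuous and increasing, and $\tau(b)<b$ for $b>1/3$.

**Theorem 8 *The Distribution of Depth***

1. *For all $Q$, $\mu$ and $b$, we have $Q\{f:\Delta_Q^{0,\mu}(f)<\tau(b)\}\le b$.*
2. *For all $Q$ and $\mu_1,\dots,\mu_k$, with $\mu$ ranging over their mixtures,*
$$\sup_{f\in\mathcal F}\ \inf_\mu\ \Delta_Q^{0,\mu}(f)\ \ge\ \tau(1/k).$$
3. *The constant $\tau(b)$ in part 1 cannot be increased for any $b<1$. The constant in part 2 cannot be increased for any $k$. Both remain optimal if the cap is removed from Definition 2.*

Thus the optimal factor over the Gibbs error is $2$ for one marginal, $16/7$ for two, and $k$ for $k\ge3$. Part 1 also shows that Markov's inequality holds uniformly over all labelings, with no loss:
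$$\Pr_{f\sim Q}\big[\exists\nu\in\mathcal N(\mu):R_\nu(f)>C\,G_\nu(Q)\big]\le\frac1C\qquad(C\ge3).$$
By part 3, this fails for every $1<C<3$.

The proof needs two lemmas. In both, $t=\tau(b)$ and $\chi(z)=\max\{t-z,\ z-1\}$.

**Lemma 9** *Let $Q'$ be a probability measure on $\mathcal F$, and let $P\le Q'$ be a measure of total mass at least $b$. Then $\int\chi(D_{Q'}(h\,|\,x))\,dP(h)\le0$ for every $x$.*

**Proof** By scaling, assume that $P$ has mass $b$. Let $p\le1/2$ be the $Q'$-mass of a minority label at $x$, and let $\alpha\le\min\{p,b\}$ be its $P$-mass. Since $\chi(p)=t-p$, the integral equals
$$\alpha(t-p)+(b-\alpha)\max\{-p,\ t-1+p\}=\max\big\{\alpha t-bp,\ \ b(t-1+p)+\alpha(1-2p)\big\}.$$
The first term is nonpositive because $\alpha\le p$ and $t\le b$. If $p\le b$, the second is nonpositive by $\alpha\le p$ and (5). If $p>b$, then $\alpha\le b$ bounds it by $b(t-p)\le0$. ■

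Let $\operatorname{clip}$ denote truncation to $[-1,1]$, and let $M(x)=E_{g\sim Q}[g(x)]$. Define the clipped margin of $f$ by
$$\Gamma(f)=E_{x\sim\mu}\big[f(x)\operatorname{clip}(M(x)/t)\big].$$

**Lemma 10** *Let $\delta\ge0$. If $B=\{h:\Gamma(h)\le\Gamma(f)+2\delta\}$ has $Q(B)\ge b$, then $\Delta_Q^{\delta,\mu}(f)\ge t$.*

**Proof** Fix $\nu\in\mathcal N(\mu)$, take $A$ and $Q'$ from (3), and put $c(h)=E_{x\sim\mu}[\chi(D_{Q'}(h\,|\,x))]$. Considering the cases $y\ne f(x)$ and $y=f(x)$ gives
$$tR_\nu(f)-G_\nu(Q;f)=tR_\nu(f)-G_\nu(Q')\le c(f).$$
It therefore suffices to prove $c(f)\le t\delta$.

Direct calculation gives $\chi(z)-\chi(1-z)=-t\operatorname{clip}((2z-1)/t)$, which is nonincreasing in $z$. Also, $D_{Q'}(f\,|\,x)\ge D_Q(f\,|\,x)=(1+f(x)M(x))/2$. Applying these facts at the instances where $h(x)\ne f(x)$ yields
$$c(f)-c(h)\le\frac t2\big(\Gamma(h)-\Gamma(f)\big).$$
For $h\in B$, the right side is at most $t\delta$.

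The measure $P=Q|_{A\cap B}+Q(B\setminus A)[f]$ has mass $Q(B)$ and satisfies $P\le Q'$. By Lemma 9, $\int c\,dP\le0$. Hence
$$Q(B)\,c(f)\le\int\big(c(f)-c(h)\big)\,dP(h)\le Q(B)\,t\delta.\qquad■$$

**Proof of Theorem 8** As $\delta\downarrow0$, the sets $B_\delta=\{f:\Delta^{\delta,\mu}_Q(f)<t\}$ increase to $B_0$. If $Q(B_0)>b$, then $Q(B_\delta)\ge b$ for some $\delta>0$. Any $f\in B_\delta$ with $\Gamma(f)\ge\sup_{B_\delta}\Gamma-2\delta$ then contradicts Lemma 10. This proves part 1.

For $b<1/k$, part 1 and a union bound give an $f$ with risk depth at least $\tau(b)$ under each $\mu_i$. A measure $\nu$ with marginal $\sum_i\alpha_i\mu_i$ can be written as $\sum_i\alpha_i\nu_i$ with $\nu_i\in\mathcal N(\mu_i)$. Since the minimum is concave,
$$G_\nu(Q;f)\ge\sum_i\alpha_iG_{\nu_i}(Q;f). \tag{6}$$
So the depth bound passes to mixtures. Letting $b\uparrow1/k$ proves part 2.

For part 3, let $p$ attain the minimum in (5) and put $q=p/b\le1$. Let $\mu$ be uniform on a circle of length one. Give total mass $b$ to the uniformly rotated functions that equal $+1$ exactly on an arc of length $q$. Give the remaining mass to the constant $-1$. Every instance receives the vote $+1$ with probability $p$. If $f$ is an arc function and the labels are $-f$, then
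$$R_\nu(f)=1,\qquad G_\nu(Q)=qp+(1-q)(1-p)=\tau(b).$$
Using this example with a parameter slightly larger than $b$ shows that part 1 is optimal.

For the optimality of part 2, take $k$ disjoint circles, with $\mu_i$ uniform on the $i$th. Let $\mathcal F$ consist of $k$ families of mass $b=1/k$ each. The $i$th family consists of the arc functions on circle $i$, extended by $-1$ to the other circles. Every member of $\mathcal F$ then has $G_\nu(Q)/R_\nu(f)=\tau(1/k)$ for some $\nu$ with one of these marginals. ■

## 3. Estimating Depth from Samples

We first show that a hypothesis which is deep for a sample from the posterior is almost as deep for the posterior itself. No assumption on the complexity of the class is needed.

**Theorem 11 *Uniform Transfer of Depth***

*Let $T\sim Q^n$, where $\varepsilon\sqrt n\ge184+\sqrt{\ln(1/\beta)/2}$. With probability at least $1-\beta$, for all $f$, all $\delta\ge0$ and all $t\in[2\varepsilon,1/2]$,*
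$$\Delta_{Q_T}^{\delta/2,\mu}(f)\ge t\quad\Longrightarrow\quad\Delta_Q^{\delta,\mu}(f)\ge t-\varepsilon.$$

**Proof** For $\nu\in\mathcal N(\mu)$ and $r>0$, let $\lambda_{\nu,r}(g)=(1-R_\nu(g)/r)_+$. Let $\Lambda$ consist of those functions of this form with $E_Q[\lambda]>1/2$. Put
$$W=\sup_{\lambda\in\Lambda}\big(E_Q[\lambda]-E_{Q_T}[\lambda]\big).$$

*The event $W\le\varepsilon$ suffices.* Suppose that $\Delta_{Q_T}^{\delta/2,\mu}(f)\ge t$ and $r=R_\nu(f)>\delta$. We have $G_\nu(Q;f)=r(1-E_Q[\lambda_{\nu,r}])$. If $\lambda_{\nu,r}\notin\Lambda$, this is at least $r/2$. Otherwise,
$$G_\nu(Q;f)\ge G_\nu(Q_T;f)-\varepsilon r\ge t(r-\delta/2)-\varepsilon r\ge(t-\varepsilon)(r-\delta).$$

Changing one element of $T$ changes $W$ by at most $1/n$. By the bounded differences inequality, it remains to prove $E[W]\le184/\sqrt n$.

*A Hilbert space representation.* Work in the separable Hilbert space of vector-valued functions that are square integrable under $\mu$. Put $\Phi_g=\phi\circ g$ and $w(x)=E_\nu[\phi(y)\mid x]$. Then $\|\Phi_g\|=1$, $\|w\|\le1$ and $R_\nu(g)=1-\langle\Phi_g,w\rangle$. With $\rho=\sqrt{2r}$ and $c=(1-\|w\|^2)/\rho^2$,
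$$\lambda_{\nu,r}(g)=\Big(1-c-\frac{\|\Phi_g-w\|^2}{\rho^2}\Big)_+.$$
For members of $\Lambda$, we have $0\le c\le1$. These functions depend continuously on $(w,r)$ in the supremum norm. By separability and monotone convergence, we may replace $\Lambda$ by a finite subfamily.

Let $o$ be the vector $w$ of a member with the smallest $\rho$. Each member is positive on more than half of the posterior, so any two are positive at a common $g$. Thus every member satisfies $\|w-o\|\le2\rho$. Set $z=(w-o)/\rho$ and $\xi_g=\Phi_g-o$. Then $\|z\|\le2$ and $\lambda=(L_\lambda)_+$, where
$$L_\lambda(g)=1_{\|\xi_g\|\le3\rho}\Big(1-c-\|z\|^2+\frac{2\langle\xi_g,z\rangle}\rho-\frac{\|\xi_g\|^2}{\rho^2}\Big).$$

*The Rademacher average.* Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Symmetrization and the contraction principle (see Boucheron et al., 2013) give
$$E[W]\le\frac2nE\Big[\max_\lambda\sum_j\sigma_jL_\lambda(f_j)\Big].$$
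Condition on $T$ and order it by increasing $\|\xi_{f_j}\|$. Let $v_j$ be the unit vector in the direction of $\xi_{f_j}$, or zero if $\xi_{f_j}=0$. Define
$$M_1=\max_l\Big|\sum_{j\le l}\sigma_j\Big|,\qquad M_2=\max_l\Big\|\sum_{j\le l}\sigma_jv_j\Big\|.$$
Doob's $L^2$ inequality bounds the expectation of each by $2\sqrt n$.

The indicator in $L_\lambda$ selects a prefix of this order. By summation by parts, inserting nondecreasing weights from $[0,K]$ into such a prefix sum gives a norm of at most $2KM_1$ or $2KM_2$, respectively. The constant, linear and quadratic terms of $L_\lambda$ therefore contribute at most $4M_1$, $24M_2$ and $18M_1$. It follows that $E[W]\le\frac2n\cdot46\cdot2\sqrt n=184/\sqrt n$. ■

### 3.1 Finding a Deep Hypothesis

Theorem 4 suggests returning the member of $T$ that disagrees least with the others on $S$. This works, at the cost of a union bound over $T$. Replacing the minimum by exponential weights avoids that cost in the number of instances. The random choice is made once, and the selected classifier is deterministic.

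---

**Algorithm 1** Consensus Selection (CS)

**Inputs:**

- Unlabeled instances $S=(x_1,\dots,x_u)$
- Hypotheses $T=(f_1,\dots,f_n)$

**Output:**

- One of the hypotheses in $T$

**Details:**

1. For each $j$, compute $Z_j=\sum_{i=1}^u s_{Q_T}(f_j\,|\,x_i)$.
2. Draw an index $J$ with $\Pr[J=j]$ proportional to $\exp(-Z_j/2)$.
3. Return $f_J$.

---

**Theorem 12 *The CS Theorem***

*Let $\mathcal F$, $Q$ and $\mu$ be arbitrary. Let $0<\varepsilon\le1/4$ and $0<\delta,\beta<1$. Draw $S\sim\mu^u$ and $T\sim Q^n$ independently.*

1. *The CS algorithm returns some $f\in\mathcal F$ using $nu$ hypothesis evaluations and $O(nu)$ further operations.*
2. *Suppose that*
$$u\ge\frac{8\ln(4/\beta)}\delta,\qquad n\ge\frac{\big(184+\sqrt{\ln(2/\beta)/2}\,\big)^2}{\varepsilon^2}.$$
*Then, with probability at least $1-\beta$, we have $\Delta^{\delta,\mu}_Q(f)\ge1/2-\varepsilon$, and hence*
$$\forall\nu\in\mathcal N(\mu),\qquad R_\nu(f)\le\frac{G_\nu(Q)}{1/2-\varepsilon}+\delta.$$
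3. *Suppose instead that $J$ is chosen to minimize $Z_j$. For any $u$ and any $n\ge1/\varepsilon$, the same conclusion holds with probability at least*
$$1-ne^{-u\delta/4}-ne^{-2n(\varepsilon-1/n)^2}.$$

Part 3 trades logarithmic factors for small constants. Before proving the theorem, we analyze the algorithm for a fixed $T$.

**Lemma 13** *Fix $T$ and $\gamma>0$. The probability that CS returns a hypothesis with $\Delta_{Q_T}^{\gamma,\mu}(f)<1/2$ is at most $2e^{-u\gamma/4}$. If $J$ minimizes $Z_j$, this probability is at most $ne^{-u\gamma/2}$.*

**Proof** Fix $j$ with $\Delta^{\gamma,\mu}_{Q_T}(f_j)<1/2$. Apply Lemma 5 to $Q_T$ and $f_j$ to obtain $\nu,A,a$ and $\psi$. None of these depends on $S$. For the analysis only, attach labels to $S$ so that the pairs $(x_i,y_i)$ are independent with law $\nu$. Write $\psi_i=\psi(x_i,y_i)$, and let $\bar Z$ be the average of $Z_l$ over the $an$ indices with $f_l\in A$. Summing (4) gives
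$$a(Z_j-\bar Z)\ge V:=\sum_{i=1}^u\Big(\frac{\psi_i}2+\frac{\psi_i^2}4\Big). \tag{7}$$

For $z\le1/2$, we have $e^{-z-z^2}\le1-z$. Indeed, $\ln(1-z)+z+z^2$ vanishes at zero and has derivative $z(1-2z)/(1-z)$. For $0<\theta\le1$, apply this with $z=\theta\psi_i/2$, noting that $z^2\le\theta\psi_i^2/4$. Independence gives
$$E[e^{-\theta V}]\le\big(1-\theta E_\nu[\psi]/2\big)^u\le e^{-\theta u\gamma/2}. \tag{8}$$

By Jensen's inequality, $\sum_le^{-Z_l/2}\ge an\,e^{-\bar Z/2}$. Together with (7) and $a>1/2$, this yields
$$\Pr[J=j\mid S]\le\frac2n\,e^{-V/(2a)}.$$
Since $\theta=1/(2a)$ lies in $[1/2,1]$, (8) gives $\Pr[J=j]\le\frac2ne^{-u\gamma/4}$. Summing over such $j$ proves the first claim.

If $j$ is a minimizer, then $Z_j\le\bar Z$, so $V\le0$. By Markov's inequality and (8) with $\theta=1$, this has probability at most $e^{-u\gamma/2}$. A union bound proves the second claim. ■

**Proof of the CS Theorem (Theorem 12)** For part 1, count the votes on each instance once. Each $s_{Q_T}(f_j\,|\,x_i)$ can then be computed in constant time.

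For part 2, Lemma 13 with $\gamma=\delta/2$ gives $\Delta_{Q_T}^{\delta/2,\mu}(f)\ge1/2$, except with probability $\beta/2$. Theorem 11 transfers this to $Q$, except with a further probability $\beta/2$. The error bound follows from Theorem 3.

For part 3, Lemma 13 gives $\Delta_{Q_T}^{\delta/2,\mu}(f)\ge1/2$, except with probability $ne^{-u\delta/4}$. Now fix $j$, condition on $f_j$, and suppose that $\Delta_Q^{\delta,\mu}(f_j)<1/2-\varepsilon$. Then some $\nu$, with $r=R_\nu(f_j)>0$, satisfies
$$G_\nu(Q;f_j)<(1/2-\varepsilon)(r-\delta)\le\tfrac12(r-\delta/2)-\varepsilon r.$$
For $\Delta_{Q_T}^{\delta/2,\mu}(f_j)\ge1/2$ to hold, the average $G_\nu(Q_T;f_j)$ must exceed $G_\nu(Q;f_j)$ by $\varepsilon r$. Its terms lie in $[0,r]$. Replacing its $j$th term by the term of an independent draw from $Q$ changes it by at most $r/n$. Hoeffding's inequality therefore bounds the probability by $e^{-2n(\varepsilon-1/n)^2}$. A union bound over $j$ completes the proof. ■

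### 3.2 Lower Bounds

Call an algorithm a $(C,\delta,\beta)$-*selector* for $\mathcal F$ if the following holds for every $Q$ and $\nu$. Given $T\sim Q^n$ and $S\sim\mu^u$, it returns $f\in\mathcal F$ such that $R_\nu(f)\le C\,G_\nu(Q)+\delta$ with probability at least $1-\beta$. This asks for less than Theorem 12 provides, since success is required only for each $\nu$ separately.

**Theorem 14** *There is a class of three functions for which every $(C,\delta,\beta)$-selector with $\beta<1/2$ has $C\ge2(1-\delta)$. If $C=1/(1/2-\varepsilon)$ and $0<\varepsilon,\delta\le1/20$, then it also has*
$$n\ge\frac{\ln(1/(4\beta))}{5(\varepsilon+\delta)^2},\qquad u\ge\frac{\ln(1/(3\beta))}{9\delta}.$$

**Proof** Let $\mathcal X=\{0,1,2,3\}$ and $\mathcal F=\{h_1,h_2,h_3\}$, where $h_j(x)=+1$ exactly when $x=j$. We use the inequality $1-z\ge e^{-5z/4}$, valid for $0\le z\le0.35$.

Let $\mu$ be the point mass at $1$, and let $Q$ be uniform on $\{h_1,h_2\}$. The output makes one of the two predictions with probability at least $1/2$. If the label is the opposite one, that prediction has error $1$, while the Gibbs error is $1/2$. So $1\le C/2+\delta$.

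Keep this $\mu$ and put $\gamma=\varepsilon+\delta$. Give $h_1$ and $h_2$ the masses $1/2\pm\gamma$, in either order, and let the label be the majority vote. Then $CG_\nu(Q)+\delta<1$, so the selector must identify the order. For any test between distributions $P_0$ and $P_1$, the two error probabilities sum to at least $\frac12\big(\sum_\omega\sqrt{P_0(\omega)P_1(\omega)}\big)^2$ (Le Cam's inequality; see Tsybakov, 2009). Hence $2\beta\ge\frac12(1-4\gamma^2)^n\ge\frac12e^{-5n\gamma^2}$.

Finally, let $Q$ be uniform on $\mathcal F$ and let all labels be $-1$. Let $\mu_j$ put mass $7\delta$ on $j$ and the rest on $0$. Under $\mu_j$, returning $h_j$ is a failure, because $C\le5/2$ gives $C\cdot7\delta/3+\delta<7\delta$. Conditioned on $S$ containing only zeros, the distribution of the output does not depend on $j$. It gives probability at least $1/3$ to some $h_j$. For that $j$, we obtain $\beta\ge\frac13(1-7\delta)^u\ge\frac13e^{-9u\delta}$. ■

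When $\delta\le\varepsilon$, these bounds match Theorem 12 directly. When $\delta>\varepsilon$, run CS with $(\delta/8,\delta/2)$ in place of $(\varepsilon,\delta)$. Since errors are at most one, its output satisfies $R_\nu(f)\le2G_\nu(Q)+\delta$. Thus, for $\varepsilon,\delta\le1/20$ and $\beta\le1/8$, the worst-case sample sizes needed for (2) are
$$n=\Theta\Big(\frac{\ln(1/\beta)}{(\varepsilon+\delta)^2}\Big),\qquad u=\Theta\Big(\frac{\ln(1/\beta)}\delta\Big).$$

### 3.3 Using a Consistency Oracle

The bound (1) can be better than (2) when $D^*>1/2$. With the resources used by MA, both can be had at once. Label $S$ by the majority vote $v$ of $T$, breaking ties toward $+1$. Ask the consistency oracle once for a member of $\mathcal F$ that agrees with these labels. Return that member if it exists, and otherwise return the output of CS.

**Theorem 15** *Suppose that $\mathcal F$ has VC dimension $d$, the conditions in part 2 of Theorem 12 hold, and $u\ge16/\delta$. Let $\Pi=\sum_{i\le d}\binom{2u}i$. With probability at least $1-\beta-\Pi\,2^{1-\delta u/4}-ue^{-2n\varepsilon^2}$, the returned hypothesis satisfies*
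$$\Delta_Q^{\delta,\mu}(f)\ge\max\{1/2-\varepsilon,\ D^*-2\varepsilon\}.$$

**Proof** We use the net theorem of Haussler and Welzl (1987), under its usual measurability conditions. Applied to the sets $\{x:g(x)\ne h(x)\}$, $g\in\mathcal F$, for a fixed function $h$, it says the following. If $u\ge16/\delta$, then except with probability $\Pi\,2^{1-\delta u/4}$, every $g\in\mathcal F$ that agrees with $h$ on $S$ has $\mu\{g\ne h\}\le\delta/2$.

Suppose that $D^*\le1/2+\varepsilon$, so that depth $1/2-\varepsilon$ suffices. If the oracle finds nothing, use Theorem 12. Otherwise, apply the net theorem with $h=v$, which is independent of $S$. It gives $D_{Q_T}^{\delta/2,\mu}(f)\ge1/2$. The claim follows from Theorem 3 and the event of Theorem 11, whose failure probability is already counted in $\beta$.

Suppose that $D^*>1/2+\varepsilon$. All hypotheses with $D_Q^{0,\mu}>1/2$ agree almost everywhere, so some $h\in\mathcal F$ attains $D^*$. By Hoeffding's inequality, $v=h$ on $S$, except with probability $ue^{-2n\varepsilon^2}$. The oracle then succeeds, and the net theorem gives $D_Q^{\delta,\mu}(f)\ge D^*$. Apply Theorem 3. ■

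### 3.4 Several Marginals

The optimal constant of Theorem 8 can also be approached from samples. Draw $T\sim Q^n$ and $S_i\sim\mu_i^u$ for $i=1,\dots,k$, independently. For each $i$, use $S_i$ to estimate the clipped margin of every $f_j$ with respect to $Q_T$, with $t=\tau(1/k)$. Mark the $\lceil n/k\rceil-1$ indices with the smallest estimates. Fewer than $n$ indices are marked in total, and we return the hypothesis at any unmarked index.

**Theorem 16** *Suppose that $\varepsilon\le\tau(1/k)/2$, $u\ge8\ln(4nk/\beta)/\delta^2$ and $\varepsilon\sqrt n\ge184+\sqrt{\ln(2k/\beta)/2}$. With probability at least $1-\beta$, the returned hypothesis has $\Delta_Q^{\delta,\mu}(f)\ge\tau(1/k)-\varepsilon$ for every mixture $\mu$ of $\mu_1,\dots,\mu_k$.*

**Proof** Given $T$, Hoeffding's inequality shows that all $nk$ estimates are accurate to $\delta/2$, except with probability $2nke^{-u\delta^2/8}\le\beta/2$. For each $i$, at least $n/k$ indices have an estimate no larger than that of $f$. Their true clipped margins exceed that of $f$ by at most $\delta$. Lemma 10 gives $\Delta_{Q_T}^{\delta/2,\mu_i}(f)\ge\tau(1/k)$. Apply Theorem 11 to each $\mu_i$ with failure probability $\beta/(2k)$, and then use (6). ■

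### 3.5 Multi-class Classification, Regression and Ranking

Gilad-Bachrach and Burges left these three settings as open problems. Definition 2 and Algorithm 1 apply to them without change.

**Theorem 17** *Theorems 4, 7 and 11, and parts 2 and 3 of Theorem 12, hold for every nonzero $[0,1]$-valued loss satisfying (L1) and (L2). The algorithm needs at most $n^2u$ evaluations of the loss. The following losses qualify:*

1. *the zero-one loss with any finite or countable number of classes;*
2. *the absolute loss on $[0,1]$;*
3. *the Kendall loss, that is, the fraction of pairs that two rankings order differently.*

**Proof** The proofs of these results, including part 1 of Theorem 3 and Lemmas 5 and 13, use no other property of the loss.

Each listed loss has the form $\ell(y,y')=\Pr_\omega[\pi_\omega(y)\ne\pi_\omega(y')]$ for a random map $\pi_\omega$ with countable range. The maps are, respectively, the identity, comparison with a uniform threshold, and the order of a uniformly chosen pair. Such a loss satisfies (L1). For (L2), let $\phi(y)$ be the function $\omega\mapsto e_{\pi_\omega(y)}$, where the vectors $e_i$ are orthonormal. ■

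In particular, neither the factor nor the sample sizes depend on the number of classes or ranked items.

## 4. Relation to Previous Work

This section compares our results with the closest earlier ones and identifies the ideas we have borrowed.

### 4.1 Depth and Classifier Selection

The selection problem, the two-sample model and the use of depth to compare a classifier with the Gibbs classifier are taken from Gilad-Bachrach and Burges (2013). By Theorem 3, their depth is the worst case of the risk depth over all marginals. Their algorithm already samples from the marginal, and our improvement comes from using that information in the depth itself.

For binary labels, minimizing $s_Q$ means maximizing the average of $D_Q(f\,|\,x)$. This is an integrated depth in the sense of Fraiman and Muniz (2001). Gilad-Bachrach and Burges mention this alternative and note that their analysis relies on the infimum. Theorem 4 shows that the maximizer of the average has the optimal worst-case guarantee.

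### 4.2 Unlabeled Data

Kääriäinen (2005) and Kääriäinen and Langford (2005) used unlabeled disagreement to turn bounds for randomized classifiers into bounds for deterministic ones. Bazinet et al. (2026) develop this approach for certifiable surrogate models. In our notation, the underlying inequality is $R_\nu(f)\le G_\nu(Q)+s_Q(f)$. Since $E_{f\sim Q}[s_Q(f)]\le2G_\nu(Q)$, it gives the factor 3 for a minimizer of $s_Q$.

That inequality cannot give a smaller constant. For the $N$ singletons on $N$ points, with uniform measures and all labels negative, its right side is $(3-2/N)G_\nu(Q)$.

Balsubramani and Freund (2015) also take a worst case over labelings of unlabeled data, and clipped votes appear in their solution. Their predictor aggregates the ensemble and need not belong to the class.

### 4.3 Medoids and Robust Selection

The rule of least disagreement is not new. It is the medoid (Kaufman and Rousseeuw, 1990), known in language processing as minimum Bayes risk decoding (Kumar and Byrne, 2004). Exponential weights on medoid scores appear in Geisler et al. (2020).

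The Hilbert space calculation in Lemma 5 is a variant of the variance decomposition used, for example, by Arthur and Vassilvitskii (2007). Without the cap, and with $Q$ and $\mu$ known, the factor 2 is a short consequence of that decomposition, although we have not found it stated for this problem. Construction (3) uses the familiar fact that a metric median remains a median when data points are moved onto it. The representation of losses in Theorem 17 is that of locality sensitive hashing (Charikar, 2002).

Minsker (2015) and Hsu and Sabato (2016), following Nemirovsky and Yudin (1983), study how to find a point close to an unknown target when most candidates are close to it. For selection among the candidates in a general metric space, Hsu and Sabato obtain three times the radius of a ball around the target that contains a majority. Their benchmark is thus a quantile of the error, whereas ours is its capped mean.

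### 4.4 PAC-Bayesian Bounds

The factor 2 for the majority vote is classical (Langford and Shawe-Taylor, 2002). Second-order bounds can be much smaller (Germain et al., 2015; Masegosa et al., 2020), but they concern the vote itself. Leblanc and Germain (2025) relate the error of a single hypothesis to conditional Gibbs errors, which they bound for particular families of posteriors.

Disintegrated bounds (Blanchard and Fleuret, 2007; Catoni, 2007) control a random hypothesis through its own training error and a density ratio with the prior. They can be numerically smaller than Conclusion 1. They answer a different question from (1) and (2), which compare with the true Gibbs error however the posterior was obtained. The exponential moment technique in Lemma 13 is standard in this literature.

## 5. Discussion

With unlabeled data, a single member of any hypothesis class can match the worst-case factor of the majority vote. It can be found from samples whose sizes are independent of the class and optimal up to constants. The guarantee holds for all labelings at once, and it degrades optimally when the posterior is perturbed.

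These results concern the error of the selected hypothesis. They do not give a better approximation of the Tukey median, and Theorem 6 shows that the two goals can conflict.

Several questions remain open. We have not shown that the sample sizes in Theorem 16 are optimal, and Theorem 8 is proved only for binary labels. The squared loss violates (L1), so it is not covered by our analysis.
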